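\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mw}{\mathbf{w}}
\newcommand{\mv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}{\operatorname{av}}

\title{A Short Proof of Stability for Decentralized Markov SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Wen, Luo, Li and Sun bounded the on-average argument stability of decentralized stochastic gradient descent with Markov chain sampling, using separate arguments for smooth and non-smooth convex losses. We give one short, self-contained proof of both bounds. At each worker, we bound the distance between two coupled runs by a quantity of the form $A+\sqrt{B}$. By Jensen's inequality, a gossip step preserves such a bound, and it leaves the network averages of $A$ and $B$ unchanged. This removes the recursion for the averaged model, the case analysis around the replaced sample, and the quadratic Gr\"onwall lemma. The proof covers projection onto any closed convex set, halves the coefficient of the sample-size term in the non-smooth bound, and also applies to gradient descent ascent.
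\end{abstract}

\section{Introduction}

In decentralized stochastic gradient descent (D-SGD), each of $m$ workers holds $n$ samples and a local model. It repeatedly averages this model with those of its neighbors and takes a stochastic gradient step \citep{nedic2009,lian2017}. When the samples are selected by Markov chains, the method is called DMc-SGD. Its generalization error is controlled by its stability, that is, by how far the output moves when one training sample is replaced.

The main theorem of \citet[Theorem~1]{wang2026a} bounds this movement for convex Lipschitz losses, and their generalization results for DMc-SGD rest on it. For $T$ steps of constant size $\eta$ on a network with spectral gap $1-\lambda$, the smooth and non-smooth bounds have the respective orders
\[
\frac{\eta^2T}{1-\lambda}+\frac{\eta T}{mn}
\qquad\text{and}\qquad
\frac{\eta\sqrt T}{\sqrt{1-\lambda}}+\frac{\eta T}{mn}.
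\]
The two bounds come from different recursions, and both recursions are derived again for minimax problems. This suggests the following question.

\begin{center}
\fbox{\parbox{0.86\linewidth}{\centering\itshape
Does one elementary induction give these stability bounds, for general stepsizes and with no loss in the constants?}}
\end{center}

We show that it does. The complete proof, including every auxiliary lemma, occupies Appendices~\ref{app:tools} and~\ref{app:main}.

\subsection{Differences and Technical Challenges}

The proof of \citet{wang2026a} averages the local models first and compares the two runs afterwards. Each gradient must then be moved to the averaged model, and the worker holding the replaced sample must be separated from the others. Without smoothness, that worker contributes a cross term containing the unknown distance, which is removed with a lemma of \citet{schmidt2011}. The formula used for the averaged model also leaves out the projection in the algorithm, since projection does not commute with averaging.

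We compare the runs at each worker and average last. The projection and the replaced sample are then handled in one line. The difficulty with this order is the choice of a norm across workers. The replaced sample affects one worker, so the mean distance gives it the desired weight $1/m$, whereas the root mean square gives $1/\sqrt m$. Non-smooth errors, however, must be added in squares to obtain $\sqrt T$ rather than $T$. We therefore record the two kinds of error separately and maintain
\[
\text{distance at worker } i\ \le\ A_i+\sqrt{B_i}.
\]
The right side is concave in $(A_i,B_i)$, so the inequality survives when $A$ and $B$ are gossiped along with the models.

\subsection{Contributions}

\begin{itemize}
\item \textbf{One proof for both regimes.} The smooth and non-smooth bounds are two substitutions into the same short induction (see Theorem~\ref{thm:main} and Lemma~\ref{lem:gossip}). Table~\ref{tab:compare} compares the arguments.
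\item \textbf{The full statement.} We keep the general stepsizes, gossip matrices and projection of the original theorem. Every constant is matched or improved.
\item \textbf{Variants from the same argument.} The stability bounds of \citet{wang2026a} for the reversed update order and for gradient descent ascent take a paragraph each (see Appendix~\ref{app:ext}). We do not revisit their optimization and excess risk estimates.
\end{itemize}

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
 & \citet[Appendix~C]{wang2026a} & This paper\\
\midrule
Quantity followed & Distance between averaged models & Distance at each worker\\
Stability recursions & Two (distance, squared distance) & One\\
Replaced sample & Case analysis in each recursion & One triangle inequality\\
Non-smooth accumulation & Quadratic Gr\"onwall lemma (cited) & Jensen's inequality\\
Consensus estimate & Cited & Proved in one display\\
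Projection & Absent from the recursion & Any closed convex set\\
Non-smooth sample term & $\frac{4L}{mn}\sum_t\eta_t$ & $\frac{2L}{mn}\sum_t\eta_t$\\
\bottomrule
\end{tabular}
\caption{Two proofs of the stability theorem for DMc-SGD.}
\label{tab:compare}
\end{table}

\section{Related Work}

\noindent\textbf{Generalization Analysis of D-SGD.}
The approach through the averaged model and its consensus error goes back to \citet{sun2021}. \citet{zeng2025} treat smooth and non-smooth losses under independent sampling, using co-coercivity and a neighboring-consensus error. \citet{wang2026b} use a pathwise form of the smooth bound, without projection, to obtain high-probability guarantees.

The closest precedents for our method are \citet{richards2020} and \citet{lebars2024}, from whom we take the idea of propagating a vector of local distances through the gossip matrix $P$. Their stability recursions are linear and concern smooth losses. The former paper takes the gradient step before gossip, and the latter requires $\eta_t\le2\min_iP_{ii}/\beta$. Our addition is the invariant $A+\sqrt B$, which accommodates non-smooth errors in such a recursion. The consensus estimate that we use is standard. That projection does not increase disagreement appears in \citet[Lemma~A.2]{choi2023}, and \citet{wu2026} combine this fact with a bound on the gossip displacement to study optimization error.

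\medskip
\noindent\textbf{Centralized and Markov Chain Gradient Descent.}
Our one-step estimates adapt known ones. Non-expansiveness of smooth gradient steps underlies the analysis of \citet{hardt2016}. Expanding a squared distance and using monotonicity is the method of \citet{bassily2020} and \citet{lei2020} for non-smooth losses, and of \citet{lei2021} for minimax problems. With one worker, Lemma~\ref{lem:gossip} is a variant of the induction of \citet{bassily2020}. The observation that averaging over the replaced index removes all dependence on the Markov chain is due to \citet{wang2022}.

\section{Preliminaries}

Let $\W\subseteq\R^d$ be nonempty, closed and convex. We write $\|\cdot\|$ for the Euclidean norm and $\Pi_\W$ for the Euclidean projection, which is non-expansive. The dataset $S$ consists of independent samples $Z_{k(r)}\sim\mathcal D$, where $r\in[m]$ is the worker and $k\in[n]$ is the local index. For a loss $f(\mw;Z)$, the population and empirical risks are
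\[
R(\mw)=\E_{Z\sim\mathcal D}f(\mw;Z),\qquad
R_S(\mw)=\frac1{mn}\sum_{r=1}^m\sum_{k=1}^nf(\mw;Z_{k(r)}).
\]
For $x\in\R^m$, put $\av(x)=\frac1m\sum_ix_i$. Squares, square roots and inequalities of such vectors are taken coordinatewise.

\subsection{Decentralized SGD with Markov Sampling}

All workers start at a fixed point $\mw^0(i)=\mw^0\in\W$. At step $t\in[T]$, worker $i$ selects an index $j_t(i)\in[n]$, reads the corresponding local sample $Z_{j_t(i)}$, and computes
\begin{equation}\label{eq:alg}
\bu^t(i)=\sum_{l=1}^mP_{il}\mw^{t-1}(l),\qquad
\mw^t(i)=\Pi_\W\Big(\bu^t(i)-\eta_t\nabla f\big(\mw^{t-1}(i);Z_{j_t(i)}\big)\Big),
\end{equation}
where $\eta_t>0$. The network average is $\mw^t=\frac1m\sum_i\mw^t(i)$, and the output is $\A(S)=\mw^T$.

\medskip
\noindent\textbf{Gossip Matrix.} The matrix $P$ is symmetric, entrywise nonnegative and doubly stochastic, with
$\lambda:=\|P-\frac1m\one\one^\top\|_{\mathrm{op}}=\max\{|\lambda_2(P)|,|\lambda_m(P)|\}<1$.
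With $0^0=1$ and $c_0=0$, define
\[
c_t=\sum_{q=1}^t\eta_q\lambda^{t-q}=\lambda c_{t-1}+\eta_t,\qquad
Q=\sum_{t=1}^T\eta_t^2,\qquad
\Gamma=\sum_{t=1}^T\eta_tc_{t-1}.
\]

\noindent\textbf{Update Order.} Rule \eqref{eq:alg} is the Consensus-then-Gradient (CtG) order. The reverse order (GtC) is treated in Appendix~\ref{app:ext}.

\medskip
\noindent\textbf{Markov Chain Sampling.} Each sequence $(j_t(i))_t$ is a Markov chain on $[n]$, and the indices are independent of the sample values. Runs on different datasets use the same indices. Our estimates hold for every realization of these indices, so irreducibility, reversibility and mixing play no role.

\section{Main Results}

\begin{assumption}[Convex and $L$-Lipschitz]\label{ass:lip}
For every $Z$, the function $f(\cdot;Z)$ is convex on $\W$, and the subgradient $\nabla f(\mw;Z)$ used by the algorithm satisfies $\|\nabla f(\mw;Z)\|\le L$ for all $\mw\in\W$.
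\end{assumption}

\begin{remark}
This is the form in which \citet[Remark~2]{wang2026a} use the Lipschitz condition. It holds for every choice of subgradients of a loss that is convex and $L$-Lipschitz on an open convex set containing $\W$.
\end{remark}

\begin{assumption}[$\beta$-Smoothness]\label{ass:smooth}
For every $Z$, the map $\nabla f(\cdot;Z)$ is $\beta$-Lipschitz on $\W$.
\end{assumption}

\subsection{Generalization Analysis for DMc-SGD}

\begin{definition}[On-Average Argument Stability; \citealp{lei2020}]\label{def:stab}
Let $\tilde S$ be an independent copy of $S$, and form $S_{rk}$ from $S$ by substituting $\tilde Z_{k(r)}$ for $Z_{k(r)}$. The stability parameter of $\A$ is
\[
\epsilon=\frac1{mn}\sum_{r=1}^m\sum_{k=1}^n\E\|\A(S)-\A(S_{rk})\|.
\]
\end{definition}

\begin{theorem}[Stability of DMc-SGD]\label{thm:main}
Let Assumption~\ref{ass:lip} hold, and run \eqref{eq:alg} for $T$ steps.
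\begin{itemize}
\item (Smooth Case) Under Assumption~\ref{ass:smooth}, if $\eta_t\le2/\beta$ for all $t$, then
\[
\epsilon\le4\beta L\,\Gamma+\frac{2L}{mn}\sum_{t=1}^T\eta_t.
\]
\item (Non-smooth Case) For arbitrary stepsizes,
\[
\epsilon\le2L\sqrt{Q+4\Gamma}+\frac{2L}{mn}\sum_{t=1}^T\eta_t.
\]
\end{itemize}
Moreover, $\Gamma\le Q/(1-\lambda)$ and $\Gamma\le\sum_{t=1}^T\eta_t\sum_{q=1}^t\eta_q\lambda^{t-q}$.
\end{theorem}

\begin{remark}
The last inequality and $\sqrt{Q+4\Gamma}\le\sqrt Q+2\sqrt\Gamma$ give, in the two cases,
\begin{align*}
\epsilon&\le4\beta L\sum_{t=1}^T\eta_t\sum_{q=1}^t\eta_q\lambda^{t-q}+\frac{2L}{mn}\sum_{t=1}^T\eta_t,\\
\epsilon&\le2L\sqrt{\sum_{t=1}^T\eta_t^2}+4L\sqrt{\sum_{t=1}^T\eta_t\sum_{q=1}^t\eta_q\lambda^{t-q}}+\frac{2L}{mn}\sum_{t=1}^T\eta_t.
\end{align*}
This is Theorem~1 of \citet{wang2026a}, with $2L$ in place of $4L$ in the final term.
\end{remark}

The usual consequence for generalization follows.

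\begin{corollary}[Generalization of Last and Averaged Iterates]\label{cor:gen}
Let $\hat\mw$ be either $\mw^T$ or $\sum_{t=1}^T\eta_t\mw^t/\sum_{t=1}^T\eta_t$. In the two cases of Theorem~\ref{thm:main},
\[
\big|\E[R(\hat\mw)-R_S(\hat\mw)]\big|\le\frac{2L^2}{mn}\sum_{t=1}^T\eta_t+
\begin{cases}
4\beta L^2Q/(1-\lambda)&\text{(smooth)},\\[2pt]
2L^2\sqrt{Q+4Q/(1-\lambda)}&\text{(non-smooth)}.
\end{cases}
\]
\end{corollary}

\subsection{Stability Analysis for DMc-SGDA}

Let $f(\mw,\mv;Z)$ be convex in $\mw\in\W$ and concave in $\mv\in\V$, where $\V$ is also closed and convex. DMc-SGDA is iteration \eqref{eq:alg} on $\W\times\V$, with $\nabla f$ replaced by the field $g=(\nabla_\mw f,-\nabla_\mv f)$. Its stability parameter is defined as in Definition~\ref{def:stab}, using the distance $\|\mw-\tilde\mw\|+\|\mv-\tilde\mv\|$.

\begin{theorem}[Stability of DMc-SGDA]\label{thm:sgda}
Suppose that $\|\nabla_\mw f\|\le L$ and $\|\nabla_\mv f\|\le L$ on $\W\times\V$ for every $Z$.
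\begin{itemize}
\item (Smooth Case) If $g$ is $\beta$-Lipschitz in the Euclidean norm for every $Z$, then
\[
\epsilon\le e^{\beta^2Q/2}\Big(8\beta L\,\Gamma+\frac{4L}{mn}\sum_{t=1}^T\eta_t\Big).
\]
\item (Non-smooth Case) In general, $\epsilon\le4L\sqrt{Q+4\Gamma}+\frac{4L}{mn}\sum_{t=1}^T\eta_t$.
\end{itemize}
\end{theorem}

\begin{remark}
This contains Theorem~5 of \citet{wang2026a}. Their smooth case assumes $\sum_t\eta_t\le1/(2\beta)$ and has the factor $\sqrt2$ in place of $e^{\beta^2Q/2}$. Under that assumption, $e^{\beta^2Q/2}\le e^{1/8}<\sqrt2$.
\end{remark}

\section{Conclusion}

The stability bounds for DMc-SGD follow from a one-step estimate at a single worker and the fact that gossip preserves bounds of the form $A+\sqrt B$. Smoothness determines only whether the error of a gradient step is added to $A$ or to $B$. The spectrum of the network enters only through the distance that gossip moves a local model, and the law of the Markov chain does not enter at all.

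\appendix

\section{Technical Tools}\label{app:tools}

The first lemma is the induction behind all our bounds. The other two are standard, and we prove them to keep the argument self-contained.

\begin{lemma}[Accumulation under Gossip]\label{lem:gossip}
Let $\delta^t,a^t,b^t\in[0,\infty)^m$ satisfy $\delta^0=0$ and
$\delta^t\le a^t+\sqrt{(P\delta^{t-1})^2+b^t}$ for $t\in[T]$. Then
\[
\av(\delta^T)\le\sum_{t=1}^T\av(a^t)+\sqrt{\sum_{t=1}^T\av(b^t)}.
\]
\end{lemma}

\begin{proof}
Set $A^0=B^0=0$, $A^t=PA^{t-1}+a^t$ and $B^t=PB^{t-1}+b^t$. We claim that $\delta^t\le A^t+\sqrt{B^t}$, which is clear for $t=0$. If it holds at $t-1$, Jensen's inequality in each row of $P$ gives $P\delta^{t-1}\le PA^{t-1}+\sqrt{PB^{t-1}}$. The triangle inequality in the plane gives $\sqrt{(x+y)^2+b}\le x+\sqrt{y^2+b}$ for $x,y,b\ge0$, so
\[
\delta^t\le a^t+PA^{t-1}+\sqrt{PB^{t-1}+b^t}=A^t+\sqrt{B^t}.
\]
By Jensen's inequality again, $\av(\delta^T)\le\av(A^T)+\sqrt{\av(B^T)}$. Since $P$ preserves averages, $\av(A^T)=\sum_t\av(a^t)$ and $\av(B^T)=\sum_t\av(b^t)$.
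\end{proof}

\begin{lemma}[Gossip Displacement]\label{lem:move}
If the vectors $\nabla f$ in \eqref{eq:alg} have norm at most $L$, then
$\frac1m\sum_i\|\bu^t(i)-\mw^{t-1}(i)\|\le2Lc_{t-1}$.
\end{lemma}

\begin{proof}
Regard models as row vectors, let $W^t$ have rows $\mw^t(i)$, and put $|X|=\|X\|_F/\sqrt m$ and $\sigma_t=|W^t-\one\mw^t|$. The mean minimizes the mean squared distance, and the non-expansive map $\Pi_\W$ fixes $\mw^{t-1}\in\W$. Hence
\[
\sigma_t\le|W^t-\one\mw^{t-1}|\le|P(W^{t-1}-\one\mw^{t-1})|+L\eta_t\le\lambda\sigma_{t-1}+L\eta_t.
\]
As $\sigma_0=0$, this gives $\sigma_t\le Lc_t$. By Cauchy--Schwarz, the average in the statement is at most $|(P-I)(W^{t-1}-\one\mw^{t-1})|\le2\sigma_{t-1}$.
\end{proof}

\begin{lemma}[Smooth Gradient Step; cf.\ \citealp{hardt2016}]\label{lem:nonexp}
Suppose that $\W$ has nonempty interior, Assumptions~\ref{ass:lip} and~\ref{ass:smooth} hold, and $0\le\eta\le2/\beta$. Then $\mw\mapsto\mw-\eta\nabla f(\mw;Z)$ is non-expansive on $\W$.
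\end{lemma}

\begin{proof}
Take two interior points. If $f$ is $C^2$ near the segment joining them, the Jacobian $I-\eta\nabla^2f$ is symmetric with spectrum in $[-1,1]$, and we integrate along the segment. For general $f$, apply this to mollifications of $f$, which are convex and $\beta$-smooth near the segment, and pass to the limit. Continuity of $\nabla f$ extends the inequality to boundary points.
\end{proof}

The condition on the interior loses no generality. Translate so that $0\in\W$, replace $\R^d$ by the span $E$ of $\W$, and replace $\nabla f$ by $\Pi_E\nabla f$. Both assumptions persist, and the iterates are unchanged because $\Pi_\W=\Pi_\W\circ\Pi_E$.

\section{Stability Bound: Consensus-then-Gradient (CtG)}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $S$, $\tilde S$, all sampled indices, and a pair $(r,k)$. Mark the run on $S_{rk}$ with tildes, and put $\delta^t_i=\|\mw^t(i)-\tilde\mw^t(i)\|$.

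\medskip
\noindent\textbf{Step 1: one update at one worker.}
Fix $t$ and $i$. Write $x=\mw^{t-1}(i)$ and $u=\bu^t(i)$, and define $\tilde x,\tilde u$ likewise. All four points lie in $\W$. Let $g=\nabla f(\cdot;Z_{j_t(i)})$, with the sample taken from $S$, and set
\[
h=g(x)-g(\tilde x),\qquad
e^t_i=\|u-x\|+\|\tilde u-\tilde x\|,\qquad
s^t_i=2L\eta_t\,\mathbb I_{[i=r,\ j_t(r)=k]}.
\]
The gradient step of the second run differs from $\eta_tg(\tilde x)$ by at most $s^t_i$ in norm, and $\Pi_\W$ is non-expansive. The triangle inequality therefore gives
\begin{equation}\label{eq:step}
\delta^t_i\le s^t_i+\|u-\tilde u-\eta_th\|,
\qquad
\|u-\tilde u\|\le(P\delta^{t-1})_i.
\end{equation}
In the smooth case, $h$ is within $\beta e^t_i$ of $g(u)-g(\tilde u)$, so Lemma~\ref{lem:nonexp} yields
\begin{equation}\label{eq:smooth}
\|u-\tilde u-\eta_th\|\le\|u-\tilde u\|+\beta\eta_te^t_i.
\end{equation}
In the non-smooth case, convexity gives $\langle x-\tilde x,h\rangle\ge0$. As $\|h\|\le2L$, it follows that $\langle u-\tilde u,h\rangle\ge-2Le^t_i$, and so
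\begin{equation}\label{eq:nonsmooth}
\|u-\tilde u-\eta_th\|^2\le\|u-\tilde u\|^2+4L\eta_te^t_i+4L^2\eta_t^2.
\end{equation}

\noindent\textbf{Step 2: accumulation.}
By \eqref{eq:step}--\eqref{eq:nonsmooth}, Lemma~\ref{lem:gossip} applies with
\[
(a^t,b^t)=
\begin{cases}
(s^t+\beta\eta_te^t,\ 0)&\text{(smooth)},\\
(s^t,\ 4L\eta_te^t+4L^2\eta_t^2\one)&\text{(non-smooth)}.
\end{cases}
\]
Lemma~\ref{lem:move}, applied to both runs, gives $\av(e^t)\le4Lc_{t-1}$. Consequently,
\[
\|\mw^T-\tilde\mw^T\|\le\av(\delta^T)\le\frac{2L}m\sum_{t=1}^T\eta_t\,\mathbb I_{[j_t(r)=k]}+
\begin{cases}
4\beta L\,\Gamma&\text{(smooth)},\\
2L\sqrt{Q+4\Gamma}&\text{(non-smooth)}.
\end{cases}
\]
For each $t$ and $r$, exactly one $k$ equals $j_t(r)$. Averaging over $(r,k)$ thus replaces the indicator by $1/n$, and taking expectations proves both stability bounds.

\medskip
\noindent\textbf{Step 3: the bounds on $\Gamma$.}
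Grouping terms by their time lag $p$ and using Cauchy--Schwarz,
\[
\Gamma=\sum_{p=1}^{T-1}\lambda^{p-1}\sum_{t=p+1}^T\eta_t\eta_{t-p}\le\frac Q{1-\lambda}.
\]
Rearranging gives $\Gamma\le Q+\lambda\Gamma=\sum_t\eta_t(\eta_t+\lambda c_{t-1})=\sum_t\eta_tc_t$.
\end{proof}

\section{Consequences of the Proof}\label{app:ext}

\subsection{Averaged Iterates (Proof of Corollary~\ref{cor:gen})}

The bounds of Theorem~\ref{thm:main} are nondecreasing in $T$. By the triangle inequality, they also hold for any fixed convex combination of $\mw^1,\dots,\mw^T$. For either output, $S_{rk}$ has the same law as $S$ and is independent of $Z_{k(r)}$. This gives the standard identity \citep{lei2020}
\[
\E[R(\A(S))-R_S(\A(S))]=\frac1{mn}\sum_{r,k}\E\big[f(\A(S_{rk});Z_{k(r)})-f(\A(S);Z_{k(r)})\big].
\]
The right side has absolute value at most $L\epsilon$. Now use $\Gamma\le Q/(1-\lambda)$. \qed

\subsection{Stability Bound: Gradient-then-Consensus (GtC)}

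On $\W=\R^d$, the GtC method computes $\mathbf y^t(i)=\mw^{t-1}(i)-\eta_t\nabla f(\mw^{t-1}(i);Z_{j_t(i)})$ and then $\mw^t(i)=\sum_lP_{il}\mathbf y^t(l)$. Put $\mathbf y^0(i)=\mw^0$. The points $\mathbf y^t(i)$ have network average $\mw^t$, and they obey \eqref{eq:alg} with the gradient evaluated at the gossiped point. Steps~1 and~2 apply to them with $x=u$ and $\tilde x=\tilde u$, so $e^t=0$. Both stability bounds of Theorem~\ref{thm:main} therefore hold with $\Gamma$ replaced by $0$. The smooth one is Theorem~8 of \citet{wang2026a}.

\subsection{Decentralized Markov Chain SGDA (Proof of Theorem~\ref{thm:sgda})}

The field $g=(\nabla_\mw f,-\nabla_\mv f)$ has norm at most $\sqrt2L$. Adding the four first-order convexity and concavity inequalities at $x=(\mw,\mv)$ and $\tilde x=(\tilde\mw,\tilde\mv)$ gives $\langle x-\tilde x,g(x)-g(\tilde x)\rangle\ge0$. The non-smooth argument used only boundedness and this inequality, so it applies in the joint Euclidean norm with $\sqrt2L$ in place of $L$.

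If $g$ is also $\beta$-Lipschitz, expanding the square shows that $I-\eta_tg$ is $\rho_t$-Lipschitz, where $\rho_t=\sqrt{1+\beta^2\eta_t^2}$. Using this in place of Lemma~\ref{lem:nonexp} gives $\delta^t\le\rho_tP\delta^{t-1}+s^t+\beta\eta_te^t$. Since $\rho_t\ge1$, Step~2 applies to $\delta^t/(\rho_1\cdots\rho_t)$. The smooth bound, again with $\sqrt2L$ in place of $L$, is thus multiplied by $\rho_1\cdots\rho_T\le e^{\beta^2Q/2}$.

In both cases, passing from the joint norm to $\|\mw-\tilde\mw\|+\|\mv-\tilde\mv\|$ costs one further factor $\sqrt2$. \qed

\end{document}
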